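# The Value of Segmentation in Dynamic Online Pricing: Tight Regret Bounds for Multi-Armed Bandit Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An online retailer posts one of $K$ prices to each of $T$ consumers. After each purchase decision, it learns which of $S$ segments the consumer belongs to. Valuations within a segment lie in an unknown interval of length $2\delta$. Misra, Schwartz and Abernethy proposed this model and proved a logarithmic regret bound, but their bound gains nothing from the segments. We give an algorithm that keeps their guarantee and adds one that scales with the within-segment variance of demand. On an evenly spaced price grid with small profit gaps, its coefficient of $\log T$ is worst-case optimal up to a constant. In the worst case, every consistent policy that ignores segments pays more by a factor of order $\min\{S,K,1/\delta\}$. We also determine the minimax regret in all four parameters, up to logarithmic factors. On a fine grid it is

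$$\min\{\delta,S\delta^2\}^{1/3}\,T^{2/3}+\min\{S,(ST)^{1/3},T^{2/3}\}.$$

Our algorithm attains this rate without knowing $\delta$.

## 1 Introduction

### 1.1 Overview

Suppose a manager tests a price of 50 cents in a market with a thousand narrow segments. Sales fluctuate for two reasons. First, the mix of segments that happens to arrive is random. Second, a few segments have valuations on both sides of the price. A manager who knows the segment shares can remove the first kind of noise, provided she has learned which segments buy at that price. When segments are narrow, little noise remains.

Misra, Schwartz and Abernethy [2017] set up this problem and designed the UCB-PI algorithm, which uses segments to discard dominated prices. Their simulations show large gains. Their theorem, however, analyzes the case in which no price is discarded, so it is the same for every segmentation. We ask how much a segmentation can reduce the cost of price experimentation, and which algorithm obtains that reduction.

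### 1.2 Contributions

We propose an upper confidence bound algorithm with segment forecasts (UCB-SF). It predicts each purchase from the consumer's segment, and it explores a price according to the number of wrong predictions made there. We prove three results.

1. **A stronger finite-time bound.** Theorem 1 implies the bound of Misra et al. It also replaces their term $p_k\log T/\Delta_k$ by $O((p_k^2V_k/\Delta_k+1)\log T)$, at a lower-order additive cost. Here $\Delta_k$ is the profit gap at price $p_k$, and $V_k$ is the within-segment variance of demand.
2. **The optimal coefficient of $\log T$.** Theorem 2 matches this bound up to a constant in the worst case. It also separates the bound from what any policy can do without segment labels.
3. **The minimax regret.** Theorem 3 gives upper and lower bounds that agree up to logarithmic factors for all $T$, $S$, $\delta$ and $K\ge4$.

To our knowledge, these are the first regret bounds for this model that quantify the effect of $\delta$.

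### 1.3 Related Literature

#### 1.3.1 Literature on Pricing

Without segment labels, the worst-case regret of posted pricing is of order $T^{2/3}$, up to logarithms [Kleinberg and Leighton, 2003]. Our lower bounds start from their idea of perturbing an equal-revenue demand curve. Trovò et al. [2018] and Weaver et al. [2025] build monotone demand into bandit algorithms.

With $S$ distinct unlabeled valuations, the rate is $\min\{\sqrt{ST},T^{2/3}\}$ up to logarithms [Cesa-Bianchi et al., 2019, Bacchiocchi et al., 2025, Lykouris et al., 2025]. The algorithm of Lykouris et al. combines adaptive discretization with variance-aware confidence bounds, as ours does. They also study type labels revealed after the sale, in a contextual model with unknown shares. Their bound there grows as $\sqrt T$.

The closest recent paper is Naderivarandi and Branke [2026]. They adopt the information structure of Misra et al. with $\delta=0$ and prove $O(\log T)$ regret on a price grid for a Thompson sampling policy. We allow any $\delta$ and prove matching lower bounds.

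Dai et al. [2026] reduce variance by offering menus of lotteries. They use the fact that little valuation mass lies between two close, nearly optimal prices. Our Lemma 4 applies the same fact to segments.

#### 1.3.2 Literature on Multi-Armed Bandits

Our index descends from UCB [Auer et al., 2002] and its variance-aware form [Audibert et al., 2009]. The tree of prices follows Kleinberg et al. [2008] and Bubeck et al. [2011]. Combes et al. [2017] study exact asymptotic constants in structured bandits, which is a different goal from uniform finite-time rates.

Our demand estimate is a control-variate estimator. Verma and Hanawal [2021] and Ji et al. [2025] use such estimators in bandits when the auxiliary variable is supplied. Russac et al. [2021] and Shahverdikondori et al. [2025] use labels observed after the action for pure exploration.

We learn the control variate with the weighted majority algorithm [Littlestone and Warmuth, 1994], in the spirit of noisy binary search [Karp and Kleinberg, 2007]. The usual mistake bound pools errors over all prices. That is too weak here, because errors at the frequently posted optimal price would swamp the others. Lemma 2 gives a bound for each price separately.

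## 2 Multi-Period Monopoly Pricing with Segments

### 2.1 Model setup and maintained assumptions

The firm has prices $0<p_1<\dots<p_K\le1$, zero marginal cost, and a known horizon $T$, with $K,T\ge2$. In round $t$ it posts a price $p_{k_t}$. A consumer then arrives, independently of the past. She belongs to segment $s_t=s$ with probability $\psi_s$, and her valuation $v_t\in[0,1]$ is drawn from that segment's distribution. The firm observes $s_t$ and the purchase $y_t=\mathbf 1\{v_t\ge p_{k_t}\}$. It cannot price discriminate, since it sees the segment only after posting the price.

As in Misra et al., the firm knows the shares $\psi_1,\dots,\psi_S$. An *$(S,\delta)$-market* has at most $S$ segments, and the valuations of segment $s$ lie in a closed interval $W_s$ of length $2\delta$. The intervals, the distributions and $\delta\in[0,1/2]$ are unknown. The case $\delta=1/2$ imposes no restriction.

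### 2.2 Overview of bandit pricing and regret

Define

$$D_{sk}=\mathbb P(v\ge p_k\mid s),\qquad D_k=\sum_s\psi_sD_{sk},\qquad V_k=\sum_s\psi_sD_{sk}(1-D_{sk}).$$

Expected profit is $\mu_k=p_kD_k$, the best profit is $\mu^*=\max_k\mu_k$, and the gap is $\Delta_k=\mu^*-\mu_k$. We also write $D(p_k)$ for $D_k$, and likewise for other quantities indexed by price. If $p_k$ is posted $N_k$ times, regret is $R_T=\sum_k\Delta_k\mathbb E[N_k]$.

The main theorem of Misra et al. [2017, Theorem 3] states that UCB-PI satisfies

$$R_T\le 8\sum_{k:\Delta_k>0}\frac{p_k\log T}{\Delta_k}+O(1).\tag{1}$$

### 2.3 Learning demand at the segment level

For each segment $s$, the firm keeps weights $w_s(\theta)$ on thresholds $\theta\in\{0,\dots,K\}$. All weights start at 1. Threshold $\theta$ predicts a purchase at $p_k$ exactly when $k\le\theta$. The segment's *forecast* at $p_k$ is

$$g_{sk}=\mathbf 1\Big\{\sum_{\theta\ge k}w_s(\theta)\ge\tfrac12\sum_\theta w_s(\theta)\Big\}.$$

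After a consumer from segment $s$ decides, the firm halves $w_s(\theta)$ for each threshold that predicted wrongly.

### 2.4 Learning demand at the population level

Using the forecasts held at the start of round $t$, define the corrected observation

$$Z_t=y_t-g_{s_tk_t}+\sum_s\psi_sg_{sk_t}.$$

Its conditional mean is $D_{k_t}$, however poor the forecasts are. Call the round an *error* if $y_t\ne g_{s_tk_t}$.

Let $L=\log(4KT^2)$. Suppose $p_k$ has been posted $n\ge1$ times, with $m$ errors. The firm has two estimates of $D_k$:

- the mean of $y_t$ over those rounds, with radius $\sqrt{L/(2n)}$;
- the mean of $Z_t$ over those rounds, with radius $2(\sqrt{mL}+L)/n$.

Let $\hat D_k$ be the estimate with the smaller radius, let $r_k$ be that radius, and put $U_k=\min\{1,\hat D_k+r_k\}$. Before $p_k$ is first posted, put $U_k=1$ and $r_k=\infty$.

## 3 Upper confidence bound with segment forecasts (UCB-SF)

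Arrange the prices in a binary tree of *cells*. The root contains all prices. A cell with two or more prices has a lower and an upper child, each made of consecutive prices, whose sizes differ by at most one. We write $a$ and $b$ for a cell's lowest and highest prices.

Initially only the root is active. Each round proceeds as follows.

1. Select an active cell with the largest index $b\,U(a)$.
2. If $(b-a)U(a)>a\,r(a)/2$, replace the cell by its children and return to step 1.
3. Otherwise post $a$, observe the outcome, and update the estimates and weights.

The algorithm neither uses nor estimates $\delta$. Updating the forecasts takes $O(K)$ operations per round, whatever the number of segments.

### 3.1 Theoretical performance

Call a cell *splittable* if

$$\Delta(a)<10(b-a)\,\kappa,\qquad\text{where }\kappa=\begin{cases}D(a)&\text{if }b\le 9a/8,\\1&\text{otherwise.}\end{cases}\tag{2}$$

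Let $\mathcal N$ consist of $p_1$ and the lowest price of the upper child of each splittable cell. Let $\mathcal N_\varepsilon=\{k:p_k\in\mathcal N,\ \Delta_k>\varepsilon\}$. These sets depend only on the prices and the demand curve.

**Theorem 1.** *For any prices, any market with $S$ segments and any $\varepsilon\ge0$, UCB-SF satisfies both*

$$R_T\le 1+\varepsilon T+\sum_{k\in\mathcal N_\varepsilon}\Big(\frac{25\,p_k^2L}{8\,\Delta_k}+\Delta_k\Big)\tag{3}$$

*and*

$$R_T\le 1+\varepsilon T+L\sum_{k\in\mathcal N_\varepsilon}\Big(\frac{125\,p_k^2V_k}{\Delta_k}+11\Big)+47\sqrt{|\mathcal N_\varepsilon|\,S\,L\log(K+1)}.\tag{4}$$

For $T\ge16K^2$ we have $L\le2.5\log T$. Then (3), with $\varepsilon=0$, is at most $8\sum_{k:\Delta_k>0}p_k^2\log T/\Delta_k+K$, which implies (1).

The improvement is (4). A small gap is costly only to the extent that consumers in the same segment disagree at that price. The cost of learning the segments contains no inverse gap and grows only as $\sqrt{\log T}$.

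The intuition is that a price posted $n$ times generates about $nV_k$ unavoidable errors. Learning the forecasts adds only $O(S\log K)$ errors over all prices together. Appendix A1 contains the proof. If the price can change only after every $N$ consumers, the same proof adds at most $2N|\mathcal N_\varepsilon|$ to either bound.

## 4 Worst-case performance: The value of segmentation

From here on, let $p_k=k/K$ with $K\ge4$. The letters $c$ and $C$ denote positive absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. Define

$$d=\delta+\frac1K,\qquad \eta=\min\{d,Sd^2\}\ \text{ if }\delta>0,\qquad\eta=0\ \text{ if }\delta=0.$$

### 4.1 The coefficient of log T

Given $\psi$ and $\delta$, call a policy *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every $(S,\delta)$-market with those shares. The policy may depend on $T$, $\psi$ and $\delta$.

**Theorem 2.** *Let $\delta>0$ and $0<\Delta\le1/(24K\log K)$. Consider the $(S,\delta)$-markets whose nonzero gaps are all at least $\Delta$.*

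*(a) On each such market, UCB-SF has $\limsup_T R_T/\log T\le C\eta K/\Delta$.*

*(b) There is such a market on which every consistent policy has $\liminf_T R_T/\log T\ge c\,\eta K/\Delta$.*

*(c) On that market, every consistent policy that ignores segment labels has $\liminf_T R_T/\log T\ge c\min\{S,1/d\}\,\eta K/\Delta$.*

When $Sd\ge1$, the worst-case coefficient in (1) is of order $K/\Delta$. The optimal order is $(1+\delta K)/\Delta$. Part (c) shows that sharper confidence bounds and better use of monotonicity cannot deliver this gain without the labels.

### 4.2 Minimax regret

Let $R^*=\sup_\psi\inf_{\text{policy}}\sup_{\text{market}}R_T$, where the inner supremum is over $(S,\delta)$-markets with shares $\psi$. Put $\sigma=\min\{S,T\}$ and

$$\rho_1=\min\big\{\sqrt{\eta KT},\,(\eta T^2)^{1/3}\big\},\qquad\rho_2=\min\big\{\sigma,\,\sqrt{\sigma K},\,(\sigma T)^{1/3}\big\}.$$

**Theorem 3.** *On every $(S,\delta)$-market, UCB-SF satisfies*

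$$R_T\le C\big(\rho_1\log(KT)+\rho_2\log^2(KT)\big).$$

*Conversely, even for policies that know $\delta$,*

$$R^*\ge c\,(\rho_1+\rho_2)/\log K.$$

The term $\rho_1$ is the cost of heterogeneity within segments. The term $\rho_2$ is the cost of locating the segments.

For $K\ge T$, the sum $\rho_1+\rho_2$ has the order displayed in the abstract. The table lists some cases, omitting logarithmic factors.

| Segmentation | Minimax regret |
|---|---|
| $\delta=0$ and $S\le\sqrt T$ | $S$ |
| $\delta=0$ and $\sqrt T\le S\le T$ | $(ST)^{1/3}$ |
| $0<\delta\le1/S$ and $T\ge S/\delta$ | $(S\delta^2)^{1/3}T^{2/3}$ |
| $\delta\ge1/S$ and $T\ge S/\delta$ | $\delta^{1/3}T^{2/3}$ |
| $S\ge T$ | $T^{2/3}$ |

For example, with $S=\sqrt T$ homogeneous segments, the bounds for unlabeled valuations give $T^{2/3}$. Labels and known shares reduce this to $\sqrt T$.

Appendix A2 proves the upper bounds in Theorems 2 and 3. Appendix A3 proves the lower bounds.

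## 5 Conclusion and Future Research

A segmentation lowers the cost of price experiments even when the firm never uses it to price discriminate. We have determined the worst-case size of this benefit, and one algorithm obtains it without knowing how good the segmentation is.

Several limitations remain. The bounds in Theorem 3 differ by logarithmic factors. Theorem 2 is optimal over a class of markets, and we do not claim the best constant for each individual market. We have not tuned the constants or tested the algorithm on data. Unknown segment shares and noisy labels are natural next problems.

## Appendix A1: Theoretical performance of UCB-SF

### Analysis techniques: concentration and a potential function

Let $\mathcal G$ be the event that $|\hat D_k-D_k|\le r_k$ at all times, for every price posted so far. Let $M_k$ be the total number of errors at $p_k$.

**Lemma 1.** $\mathbb P(\mathcal G)\ge1-1/T$.

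*Proof.* By Hoeffding's inequality and a union bound over $k$ and $n$, the first estimate ever leaves its radius with probability at most $2KTe^{-L}$.

For the second estimate, put $X_t=y_t-g_{s_tk_t}\in\{-1,0,1\}$, and let $\bar X_t$ be its mean given the past. Then $Z_t-D_{k_t}=X_t-\bar X_t$, and $X_t^2$ indicates an error. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, every $|\lambda|\le1/2$ satisfies

$$\mathbb E\big[e^{\lambda(X_t-\bar X_t)-\lambda^2X_t^2}\mid\text{past}\big]\le(1+\lambda\bar X_t)e^{-\lambda\bar X_t}\le1.$$

The product of these exponentials over the rounds with $k_t=k$ is therefore a nonnegative supermartingale. Fix $\lambda\in(0,1/2]$ and apply Ville's maximal inequality with $\pm\lambda$. Except with probability $2e^{-L}$, at all times,

$$\Big|\sum_{t:k_t=k}(Z_t-D_k)\Big|\le\lambda m+L/\lambda,$$

where $m$ is the current number of errors at $p_k$.

Take a union bound over $k$ and over $\lambda=\min\{1/2,\sqrt{L/j}\}$ for $j=1,\dots,T$. If $m\le4L$, the choice $\lambda=1/2$ gives at most $\sqrt{mL}+2L$. Otherwise the choice $j=m$ gives $2\sqrt{mL}$. The total failure probability is at most $4KTe^{-L}=1/T$. □

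**Lemma 2.** *Under any pricing policy, there are numbers $e_k\ge0$ such that*

$$\mathbb E[M_k]\le5V_k\,\mathbb E[N_k]+e_k\quad\text{for all }k,\qquad\sum_ke_k\le20S\log(K+1).$$

*Proof.* Call a round with segment $s$ and price $p_k$ a *low miss* if $D_{sk}\ge4/5$ and $g_{sk}=0$. Call it a *high miss* if $D_{sk}\le1/5$ and $g_{sk}=1$. Both events are determined by the past and $s_t$. Let $e_k$ be the expected number of misses at $p_k$.

Condition on the past and $s_t=s$, and suppose the round is not a miss. If $1/5<D_{sk}<4/5$, the error probability is at most $\max\{D_{sk},1-D_{sk}\}$. Otherwise it equals $\min\{D_{sk},1-D_{sk}\}$. In both cases it is at most $5D_{sk}(1-D_{sk})$. Averaging over $s$ and summing over rounds proves the first claim.

For the second claim, fix $s$. Let $j$ be the largest index with $D_{sj}\ge4/5$, or $j=0$ if there is none. Define the potential

$$\Phi=\sum_{\theta\le j}w_s(\theta)\big/w_s(j).$$

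It is always at least 1, and initially at most $K+1$. It changes only when segment $s$ faces a price $p_k$ with $k\le j$, since at higher prices all thresholds $\theta\le j$ agree.

In such a round, let $f$ be the fraction of $\sum_{\theta\le j}w_s(\theta)$ that lies on $\theta<k$. A purchase multiplies $\Phi$ by $1-f/2$, and a refusal multiplies it by $1+f$. Because $D_{sk}\ge4/5$, the expected multiplier is at most $1-f/5$. Hence $\log\Phi$ has conditional drift at most $-f/5$.

In a low miss, the thresholds $\theta<k$ carry more than half of all the weight, so $f\ge1/2$. The expected number of low misses in segment $s$ is thus at most $10\log(K+1)$.

For high misses, let $j$ be the largest index with $D_{sj}>1/5$, or $j=0$ if there is none. Use the potential $\sum_{\theta\ge j}w_s(\theta)/w_s(j)$, which changes only when $k>j$. The same argument applies with purchases and refusals exchanged and with $f$ the fraction on $\theta\ge k$. Summing over segments finishes the proof. □

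### Bounds for the UCB-SF algorithm

**Lemma 3.** *On $\mathcal G$, every posted price belongs to $\mathcal N$. Whenever $p_k$ is posted, $\Delta_k\le\frac52p_kr_k$.*

*Proof.* The active cells partition the prices. Demand is nonincreasing, so an active cell containing an optimal price has index at least $\mu^*$. The selected cell therefore has $\mu^*\le bU(a)$. With $U(a)\le D(a)+2r(a)$, this gives

$$\Delta(a)\le2a\,r(a)+(b-a)U(a).$$

If $a$ is posted, the last term is at most $a\,r(a)/2$. This proves the second claim.

If the cell is split, then $a\,r(a)<2(b-a)U(a)$, so $\Delta(a)<5(b-a)U(a)\le5(b-a)$. If also $b\le9a/8$, then $r(a)<U(a)/4$, and hence $U(a)<2D(a)$. Every cell that is split thus satisfies (2), which proves the first claim. □

*Proof of Theorem 1.* The complement of $\mathcal G$ contributes at most 1 to regret. Prices with gap at most $\varepsilon$ contribute at most $\varepsilon T$. By Lemma 3, it remains to bound $x_k=\Delta_k\mathbb E[N_k\mathbf 1_{\mathcal G}]$ for $k\in\mathcal N_\varepsilon$.

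Apply Lemma 3 at the last posting of $p_k$. The first radius gives $N_k-1\le25p_k^2L/(8\Delta_k^2)$, which proves (3). The second radius gives

$$(N_k-1)\Delta_k\le5p_k\big(\sqrt{M_kL}+L\big).$$

Put $e'_k=e_k+5V_k\mathbb E[N_k\mathbf 1_{\mathcal G^c}]$. Lemma 2 gives $\mathbb E[M_k]\le5V_kx_k/\Delta_k+e_k'$. Since $V_k\le1/4$,

$$\sum_ke'_k\le20S\log(K+1)+5/4\le22S\log(K+1).$$

By Jensen's inequality,

$$x_k\le\Delta_k+5L+\sqrt{x_k\cdot125p_k^2V_kL/\Delta_k}+5\sqrt{Le_k'}.$$

Bound the first square root by the average of its two factors and rearrange. Since $L\ge2$, this yields

$$x_k\le125p_k^2V_kL/\Delta_k+11L+10\sqrt{Le'_k}.$$

Summing over $\mathcal N_\varepsilon$ and applying the Cauchy–Schwarz inequality proves (4). □

## Appendix A2: Upper bounds on the price grid

Let $W=\bigcup_sW_s$ and $H=\lceil\log_2K\rceil$. Let $\nu_\varepsilon$ be the number of $k\in\mathcal N_\varepsilon$ with $p_k\in W$. Note that $V_k=0$ when $p_k\notin W$, and that every $V_k$ is zero when $\delta=0$.

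**Lemma 4.** *For all $k$, $p_k^2V_k\le2\Delta_k+4d$.*

*Proof.* If $p_k\le4d$, use $V_k\le1/4$. Otherwise let $p_j$ be the largest grid price that is at most $p_k-2\delta$. Then $p_j\ge p_k-2d\ge p_k/2$. Any segment with $D_{sk}>0$ has $D_{sj}=1$, so $V_k\le D_j-D_k$. Finally,

$$p_j(D_j-D_k)=\mu_j-\mu_k+(p_k-p_j)D_k\le\Delta_k+2d.\qquad\square$$

**Lemma 5.** *At most $CHS$ prices of $\mathcal N$ lie outside $W$. At most $2K\min\{1,Sd\}$ grid prices lie in $W$. For $0<\varepsilon\le1$,*

$$|\mathcal N_\varepsilon|\lesssim H/\varepsilon,\qquad\nu_\varepsilon\lesssim HS(1+\delta/\varepsilon).$$

*Proof.* Cells with two or more prices occur at $H$ depths. Fix one depth. The intervals $[a,b]$ of these cells are disjoint. Their sizes differ by at most one, so their lengths lie in $[w,2w]$ for some $w>0$.

Consider the splittable cells at this depth that contribute a price outside $W$. If such an interval meets $W$, it contains an endpoint of some $W_s$. There are at most $2S$ of these. Cells with $b>9a/8$ have $a<16w$, so there are at most 16 of those.

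Every remaining cell lies in one of at most $S+1$ components of the complement of $W$. Demand is constant on a component. Let $p^+$ be the component's highest grid price. By (2),

$$(p^+-a)D(a)\le\Delta(a)<20wD(a).$$

Thus $p^+-a<20w$, which allows at most 20 cells per component. Summing over depths proves the first claim. The second claim holds because each $W_s$ contains at most $2\delta K+1\le2dK$ grid prices.

For the last two claims, let $z_1<z_2<\cdots$ be the prices with gap above $\varepsilon$ contributed by splittable cells at the fixed depth. Let $[a,b]$ be the cell that contributes $z_i$, so that $z_{i-1}<a$ and $b<z_{i+1}$. Monotone demand gives $\mu(a)-\mu(z_{i-1})\le a-z_{i-1}$. Using (2),

$$\varepsilon<\Delta(z_{i-1})\le(a-z_{i-1})+10(b-a)\le10(z_{i+1}-z_{i-1}).$$

An interval of length $\varepsilon/10$ therefore contains at most two of the $z_i$. Over all depths, it contains at most $2H+1$ prices indexed by $\mathcal N_\varepsilon$. Cover $[0,1]$, or each $W_s$, by such intervals. □

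*Proof of Theorem 2(a).* Use (4) with $\varepsilon=0$. By Lemma 4, $\limsup R_T/\log T\lesssim|\mathcal N_0|+d\nu_0/\Delta$. Lemma 5 gives $d\nu_0\lesssim\eta K$. Since $dK\ge1$, it also gives

$$|\mathcal N_0|\lesssim K\min\{1,Sd\}\log K\lesssim\eta K/\Delta,$$

where the last step uses $\Delta\le1/(24K\log K)$. □

*Proof of the upper bound in Theorem 3.* Put $\Lambda=\log(KT)$, so that $H,L\lesssim\Lambda$.

If $S>T$, then $\rho_2=\min\{\sqrt{KT},T^{2/3}\}$. Take $\varepsilon=\rho_2/T$ in (3). Lemma 5 gives

$$R_T\lesssim\rho_2+\Lambda^2\min\{K/\varepsilon,1/\varepsilon^2\}\lesssim\Lambda^2\rho_2.$$

Now let $S\le T$ and $\varepsilon=(\Lambda\rho_1+\rho_2)/T$. We may assume $\varepsilon\le1$, because $R_T\le T$. Put

$$X=\eta\min\{K,1/\varepsilon\}/\varepsilon,\qquad Y=\min\{S,K,1/\varepsilon\}.$$

From $\varepsilon\ge\Lambda\rho_1/T$ we get $X\le\varepsilon T/\Lambda^2$, whichever term attains the minimum in $\rho_1$. From $\varepsilon\ge\rho_2/T$ we similarly get $Y\le\sqrt{SY}\le\rho_2$.

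If $\delta>0$ and $\varepsilon\le d$, Lemma 5 gives $\nu_\varepsilon\lesssim H\min\{1,Sd\}\min\{K,1/\varepsilon\}$. Hence $\nu_\varepsilon\le d\nu_\varepsilon/\varepsilon\lesssim HX$. If $\varepsilon>d$, then $d\nu_\varepsilon/\varepsilon\le\nu_\varepsilon\lesssim HS$. If $\delta=0$, then $\nu_\varepsilon\le S$ and all variances vanish. In every case, Lemmas 4 and 5 give

$$\sum_{k\in\mathcal N_\varepsilon}\frac{p_k^2V_k}{\Delta_k}\lesssim|\mathcal N_\varepsilon|+HX,\qquad|\mathcal N_\varepsilon|\lesssim H\min\{S+X,K,1/\varepsilon\}.$$

If $Y<S$, then $|\mathcal N_\varepsilon|\lesssim HY$. If $Y=S$, then $S\le\rho_2$. Either way,

$$|\mathcal N_\varepsilon|\lesssim H(\rho_2+X),\qquad S|\mathcal N_\varepsilon|\lesssim H(\rho_2+X)^2.$$

Substituting in (4) yields $R_T\lesssim\varepsilon T+\Lambda^2(\rho_2+X)\lesssim\Lambda\rho_1+\Lambda^2\rho_2$. □

## Appendix A3: Lower bounds

### A family of demand curves

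Let $h$ be a positive multiple of $1/K$. Let $m\ge2$ satisfy $(m-1)h\le1/2$, and let $0<\gamma\le h/24$. Define *atoms* $x_j=1-(m-j)h\in[1/2,1]$ for $j=1,\dots,m$.

The base distribution $F_0$ is supported on the atoms. Its demand is 1 at $x_1$ and $(x_1-\gamma)/x_j$ at $x_j$ for $j\ge2$. Thus $x_1$ is optimal, and every other atom has gap $\gamma$. The masses are

$$\frac{h+\gamma}{x_2}\ \text{ at }x_1,\qquad\frac{(x_1-\gamma)h}{x_jx_{j+1}}\ \text{ at }x_j\ (1<j<m),\qquad x_1-\gamma\ \text{ at }x_m.$$

All of them are at least $h/3$, and all but the last are at most $3h$.

For $i\ge2$, obtain $F_i$ by moving mass $2\gamma/x_i\le4\gamma$ from $x_{i-1}$ to $x_i$. Every mass remains at least $h/6$. Among the atoms, demand changes only at $x_i$, which now earns $\gamma$ more than $x_1$.

Rounding a price up to the next atom leaves the feedback unchanged and cannot lower profit. We may therefore assume that policies post only atoms. In this appendix, $N_j$ counts the postings of $x_j$.

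We will use $J$ disjoint *blocks* of $\ell\ge2$ consecutive atoms. Call $i$ a *candidate* if its block has at least $\ell/4$ atoms below $x_i$ and at least $\ell/4$ atoms at or above $x_i$. The number $q$ of candidates is at least $J\ell/3$. For a candidate $i$, each block has the same mass under $F_i$ as under $F_0$.

### The cost of heterogeneity within segments

Let $\delta>0$ and $d'=\min\{d,1/4\}$, so that $d'\ge\max\{d/3,1/K\}$. For any spacing $h\le d'$, put

$$\ell=\max\{2,\lfloor d'/h\rfloor\},\qquad J=\min\{S,\lfloor1/(2\ell h)\rfloor\},\qquad m=J\ell.$$

Then $(\ell-1)h\le d'$ and $d'/2\le\ell h\le2d'$. Consequently

$$J\asymp\min\{S,1/d\},\qquad J\ell^2h^2\asymp\eta.\tag{5}$$

Make each block a segment. Raise its lowest valuation by $1/K-\min\{\delta,1/K\}$. This amount is less than $1/K$, so no purchase decision on the grid changes. The segment now has width at most $2\delta$. Hence $F_0$ and the candidate distributions $F_i$ define $(S,\delta)$-markets with common shares.

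**Lemma 6.** *For every policy and every candidate $i$,*

$$R_T(F_0)+R_T(F_i)\ge\frac{\gamma T}{4}\exp\Big(-\frac{C\gamma^2}{\ell h}\,\mathbb E_0[N_i]\Big).$$

*If the policy ignores labels, the same bound holds with $\ell$ replaced by $i-1$.*

*Proof.* Observations differ only when $x_i$ is posted to the segment containing it. Let $\beta^-$ and $\beta^+$ be the $F_i$-masses of that block below $x_i$ and at or above $x_i$. Both are at least $\ell h/24$. Relative entropy is at most the $\chi^2$-divergence, so one posting of $x_i$ has relative entropy at most

$$(4\gamma)^2(1/\beta^-+1/\beta^+)\lesssim\gamma^2/(\ell h).$$

Without labels, the corresponding masses are those of the whole population. They are at least $(i-1)h/6$ and $1/3$, which gives $C\gamma^2/((i-1)h)$.

By the chain rule, the relative entropy $\mathrm{KL}$ between the two histories is $\mathbb E_0[N_i]$ times that of one posting. The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_i(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$ [Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1].

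Take $E=\{N_1<T/2\}$. The summed gaps are at least $\gamma T/2$ on $E$ under $F_0$, and on $E^c$ under $F_i$. □

*Proof of Theorem 2(b) and (c).* Take $h=1/K$ and $\gamma=\Delta$. Every nonzero gap under $F_0$ is at least $\Delta$. For a consistent policy, Lemma 6 forces

$$\liminf_T\mathbb E_0[N_i]/\log T\gtrsim\ell h/\Delta^2$$

for each candidate $i$. Multiply by $\Delta$ and sum over candidates. By (5), the result is at least $cJ\ell^2h/\Delta\asymp\eta K/\Delta$.

Without labels, the sum $q\ell$ is replaced by $\sum_i(i-1)\ge q^2/2\gtrsim J^2\ell^2$. This gains a factor of order $J\asymp\min\{S,1/d\}$. □

**Lemma 7.** *Either $R^*\gtrsim\rho_1$ or $\rho_1\le\rho_2$.*

*Proof.* We may assume $\delta>0$. First suppose $T\ge\eta/d^3$. Let $h$ be the largest multiple of $1/K$ that is at most $\max\{1/K,(\eta/T)^{1/3}/3\}$. Then $h\le d'$ and $h^3\gtrsim\eta/T$. Put $\gamma=c\sqrt{\eta/(hT)}$, which is at most $h/24$ for small $c$.

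Some candidate has $\mathbb E_0[N_i]\le3T/(J\ell)$. For this candidate, (5) shows that the exponent in Lemma 6 is bounded. Thus $R^*\gtrsim\gamma T\asymp\rho_1$.

Now suppose $T<\eta/d^3$. Put $J_0=\min\{S,1/d\}$, so that $\eta=J_0d^2$, $dT<J_0$ and $d^2T<1$. Then

$$\rho_1\le(J_0d^2T^2)^{1/3}\le\min\{J_0,(ST)^{1/3}\}.$$

Also $J_0\le\min\{S,K\}\le\sqrt{SK}$. This gives $\rho_1\le\rho_2$ when $S\le T$. When $S>T$, the same conclusion follows from $\eta\le1$. □

### The cost of locating the segments

We next give each segment a single valuation, drawn at random before pricing begins. Repeated visits by a segment are then dependent, and visits at nearby prices are especially informative. The proof controls these visits at every distance from the perturbed atom.

**Lemma 8.** *We have $R^*\gtrsim\rho_2/\log K$, even when $\delta=0$.*

*Proof.* Choose small absolute constants $c_2$, $\tau$ and $c_1$, in that order, with $c_1\le\tau\le1$. Put

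$$Q=\min\Big\{\frac K2,\ \frac{c_1\sigma}{\log K},\ c_1\Big(\frac{T^2}{\sigma\log K}\Big)^{1/3}\Big\}.$$

If $Q<2$, then $\sigma\le T^2/\sigma$ implies $\rho_2\le\sigma\lesssim\log K$. It then suffices to show $R^*\gtrsim1$. Let all consumers share one valuation, equal either to 1 or to $p_{\lceil K/2\rceil}\in[1/2,3/5]$. Any first price loses at least $2/5$ in one of these two markets, so $R^*\ge1/5$. Assume from now on that $Q\ge2$.

*Step 1: Parameters.* Set

$$J=\Big\lfloor\min\Big\{\frac Q2,\frac T\sigma\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\frac QJ\Big\rfloor,\qquad m=J\ell+1,\qquad h=\frac1K\Big\lfloor\frac K{2J\ell}\Big\rfloor,$$

$$T'=\Big\lfloor\frac{\tau J\sigma}{\log K}\Big\rfloor,\qquad\gamma=\sqrt{c_2\ell/T'}.$$

These choices give

$$\ell\ge2,\qquad\frac Q2\le J\ell\le Q,\qquad\frac1{4J\ell}\le h\le\frac1{2J\ell},\qquad\frac{\tau J\sigma}{2\log K}\le T'\le T.$$

Since $J\ge\frac12\min\{Q/2,T/\sigma\}$,

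$$(\gamma J\ell)^2\le\frac{2c_2}{\tau}\cdot\frac{Q^3\log K}{J^2\sigma}\le\frac{2c_2}{\tau}\max\{16c_1,4c_1^3\}.$$

Hence $\gamma\le h/24$ when $c_1$ is small. We count regret only over the first $T'$ rounds.

*Step 2: Random markets.* Divide the first $J\ell$ atoms into $J$ blocks. Give the top atom its own segment. Divide the mass of each block equally among $u=\lfloor(\sigma-1)/J\rfloor$ segments. There are at most $\sigma$ segments in all. Since $Ju\ge\sigma/2$, each segment in a block has share at most $3\ell h/u\le3/\sigma$.

Under $\mathbb P_0$, each of these segments independently draws its one valuation from $F_0$ conditioned on its block. For a candidate $i$, define $\mathbb P_i$ in the same way from $F_i$. The shares are the same under all these laws.

Realized demand at an atom depends on at most $u\le\sigma/J$ random valuations. By Hoeffding's inequality, it differs from its mean by more than $\gamma/4$ at some atom with probability at most

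$$2K\exp(-\gamma^2J\sigma/72)\le2K^{1-c_2/(36\tau)}\le1/16,$$

provided $\tau$ is small. Call the market *typical* if no such deviation occurs. In a typical $\mathbb P_0$-market, every atom other than $x_1$ has gap at least $\gamma/2$. In a typical $\mathbb P_i$-market, $x_1$ has gap at least $\gamma/2$.

*Step 3: A lightly explored candidate.* Fix a policy and put $\lambda=24T'/q$. Call $i$ *crowded* if

$$\sum_{|j-i|\le z}N_j>\lambda(2z+1)\quad\text{for some integer }z\ge0.$$

Choose one such interval for each crowded index. Selecting intervals greedily by length gives a disjoint subfamily whose threefold enlargements cover all crowded indices. This is the usual Vitali covering argument. Since $\sum_jN_j=T'$, at most $3T'/\lambda=q/8$ indices are crowded.

Some candidate $i$ is therefore crowded with $\mathbb P_0$-probability at most $1/8$. Fix this $i$.

*Step 4: A record that determines the experiment.* Sort the atoms into groups. Group $\ast$ is $\{x_i\}$. For $r\ge0$, group $r$ contains the atoms $x_j$ with $2^r\le|j-i|<2^{r+1}$. There are $O(\log K)$ groups.

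Give each group its own list of independent segment labels with law $\psi$, drawn independently of the valuations. Each round reads the next unused label from the list of the posted atom's group. This construction leaves the law of the experiment unchanged.

Cut list $\ast$ after $\lfloor\lambda\rfloor$ entries and list $r$ after $\lfloor2^{r+2}\lambda\rfloor$ entries. Let $E$ be the event that the policy never reads beyond a cut and that $N_1\ge T'/2$. If $i$ is not crowded, the policy never reads beyond a cut.

For each segment $s$ in the block of $i$, define

$$z_s=\min\big(\{\lceil\ell/4\rceil\}\cup\{2^r:s\text{ appears in cut list }r\}\big).$$

Let $I_s^-=\{x_{i-z_s},\dots,x_{i-1}\}$ and $I_s^+=\{x_i,\dots,x_{i+z_s-1}\}$. Both sets lie in the block, because $i$ is a candidate.

The *record* contains the policy's random seed, the cut lists, and the valuations of all segments outside this block. For a segment $s$ in the block, it contains:

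- the exact valuation, if that valuation is outside $I_s^-\cup I_s^+$;
- otherwise, which of the two sets contains it, if $s$ appears in cut list $\ast$;
- otherwise, only the fact that it lies in their union.

Until a cut is passed, segment $s$ faces no atom $x_j$ with $0<|j-i|<z_s$. It faces $x_i$ only if it appears in cut list $\ast$. The record therefore determines every purchase until a cut is passed, and so it determines $E$.

*Step 5: The record carries little information.* The seed and the lists have the same law under $\mathbb P_0$ and $\mathbb P_i$. Given them, the entries for different segments are independent. An entry has the same law under both measures unless its segment is in the block of $i$ and appears in cut list $\ast$.

The block has mass at least $\ell h/3$, and each of $I_s^\pm$ has $F_i$-mass at least $z_sh/6$. The $\chi^2$ bound shows that such an entry has relative entropy at most

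$$\frac{2(4\gamma)^2}{(\ell h/3)(z_sh/6)}\lesssim\frac{\gamma^2J^2\ell}{z_s}.$$

The lists are independent, and each segment in the block has share at most $3/\sigma$. Therefore

$$\mathbb E\Big[\frac{\mathbf 1\{s\text{ in cut list }\ast\}}{z_s}\Big]\le\frac{3\lambda}\sigma\Big(\frac4\ell+\sum_r2^{-r}\cdot\frac{3\cdot2^{r+2}\lambda}{\sigma}\Big)\lesssim\frac{\lambda}{\sigma\ell}.$$

The last step uses $\lambda\le72T'/(J\ell)\le72\sigma/(\ell\log K)$. Summing over the $u\le\sigma/J$ segments in the block, the relative entropy of the record is at most

$$C\cdot\frac\sigma J\cdot\gamma^2J^2\ell\cdot\frac{T'}{J\ell^2\sigma}=\frac{C\gamma^2T'}{\ell}=Cc_2.$$

Here $C$ does not depend on $c_1$, $c_2$ or $\tau$. For small $c_2$, Pinsker's inequality gives $|\mathbb P_0(E)-\mathbb P_i(E)|\le1/8$.

*Step 6: Regret.* Suppose $\mathbb P_0(N_1<T'/2)\ge1/4$. Then with $\mathbb P_0$-probability at least $3/16$, the market is typical and the summed gaps are at least $\gamma T'/4$.

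Otherwise $\mathbb P_0(E)\ge5/8$, so $\mathbb P_i(E)\ge1/2$. The same loss then occurs with $\mathbb P_i$-probability at least $7/16$.

In either case, some fixed market with $\delta=0$ has

$$R_T\gtrsim\gamma T'=\sqrt{c_2\ell T'}\gtrsim\sqrt{\frac{Q\sigma}{\log K}}\gtrsim\frac{\rho_2}{\log K}.\qquad\square$$

*Proof of the lower bound in Theorem 3.* An $(S,0)$-market is an $(S,\delta)$-market for every $\delta$, so Lemma 8 always applies. Combining it with Lemma 7 gives $R^*\gtrsim(\rho_1+\rho_2)/\log K$. □
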